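# Sketched Covariance Testing: The Exact Compression-Statistics Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sketched covariance testing, $n$ Gaussian vectors in $\mathbb R^p$ are observed through a single $m\times p$ matrix, and the analyst must decide whether their covariance equals a given $\Sigma_0$. Dasarathy, Shah and Baraniuk showed that, for sparse changes and $m\gtrsim\sqrt p$, a sample size growing as $(p\log p/m)^4$ suffices. We determine the optimal tradeoff. For variances at most one, detecting a change of size $\gamma$ in some entry with error probability $\beta$ takes $\Theta\big((p/m)^2\gamma^{-2}\log(m/\beta)\big)$ samples whenever $\log(1/\beta)\le m\le p$. No sparsity or eigenvalue assumption is needed. We also find the constant: for fixed $\beta$, as $m$ and $p/m$ grow, the minimax sample complexity is $(4(1-\beta)+o(1))(p/m)^2\gamma^{-2}\log m$. A binary pooling matrix with at most two ones per column attains it.**

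## I. Introduction

When variables are too numerous to record individually, one can record a few linear combinations of them, such as the total expression levels of pools of proteins. Dasarathy, Shah and Baraniuk [1] asked how many such *sketched* samples are needed to detect a change $\Gamma=\Sigma-\Sigma_0$ in the covariance of the original variables.

Their theorem assumes that $\Gamma$ has at most $d$ non-zero entries per row, with magnitudes between $\Gamma_{\min}$ and $\Gamma_{\max}$. It uses a random binary sketch with $\delta=O(\log p)$ ones per column. For variances at most one, it gives error probability $O(p^{-c})$ when
$$\delta\sqrt{dp\,\Gamma_{\max}/\Gamma_{\min}}\lesssim m\lesssim \frac p{\log p},\qquad n\gtrsim\Big(\frac{p\log p}{m}\Big)^4\frac1{\Gamma_{\min}^2}.\tag{1}$$
No lower bound on $n$ is given there.

We show that the true exponent is two, and we identify the logarithmic factor and the leading constant. The sparsity assumption and the barrier at $m\approx\sqrt p$ disappear, and the largest entry of $\Gamma$ replaces the smallest.

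There are two obstacles. The entries of a dense $\Gamma$ may cancel in the sketch, and strong correlations in $\Sigma_0$ may inflate the variance of a pool. We handle the first by resampling two columns of the sketching matrix. We handle the second by comparing measurements whose dominant components agree, or by regressing those components out.

## II. Problem Setup and Main Results

### A. Notation, Setup, and Related Work

We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. Throughout, $p\ge2$, $1\le m\le p$, $0<\gamma\le1/2$, and
$$k=p/m.$$

Let $\Sigma_0\succeq0$ be known and scaled so that $\max_i[\Sigma_0]_{ii}\le1$. Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(0,\Sigma)$. The analyst draws one matrix $A\in\mathbb R^{m\times p}$, observes $Y_s=AX_s$ for $s\in[n]$, and tests
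$$H_0:\Sigma=\Sigma_0\qquad\text{against}\qquad H_1:\|\Sigma-\Sigma_0\|_\infty\ge\gamma .$$

The *risk* of a procedure is its type I error plus the supremum over $H_1$ of its type II error. As in [1], $\Sigma$ is fixed before $A$ is drawn, and probabilities include the draw of $A$. Let $R^*$ be the infimum of the risk over all distributions of $A$ and all tests, for the worst $\Sigma_0$. Let $n^*(\beta)$ be the least $n$ for which $R^*\le\beta$.

The closest work is [1], which builds on the recovery results of [2]. We know of no later improvement of (1) in this model. The factor $k^2$ has appeared in two neighboring problems. Azizyan, Krishnamurthy and Singh [3] proved that, up to logarithms, it is the cost of covariance *estimation* when each sample gets a fresh random projection. They also showed that a single projection cannot estimate an unstructured covariance consistently. Valiant [4] and Cormode and Dark [5] use signed pools to find a few large correlations among otherwise weakly correlated variables, and the scale $k^2/\gamma^2$ is visible in [5]. For uncompressed data, maximum-entry tests are studied in [6] and Frobenius-norm tests in [7].

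Our proofs borrow several ideas:

- Lemma 1 is a version of the decoupling inequality used by Costello, Tao and Vu [8].
- Conditioning on random coordinates to reduce correlation (Lemma 4) comes from correlation rounding [9].
- The statistic $T_3$ below is a split-sample form of the statistic in [7].
- Proposition 3(a) is a Kullback–Leibler contraction in the spirit of [3].
- Proposition 6 uses the truncated second moment method [10].

### B. Choice of the Sketching Matrix A

We use two designs, neither of which depends on $\Sigma_0$. The first is a CountSketch [11] followed by a Gaussian matrix.

**Definition 1** (Codebook sketch)**.** *Let $N=\lceil(m/\beta)^{C_0}\rceil$, where $C_0$ is a large absolute constant. Draw $g_1,\dots,g_N$ i.i.d. from $\mathcal N(0,I_m)$ and let $\mathcal C=\{\pm g_1,\dots,\pm g_N\}$. The columns $a_1,\dots,a_p$ of $A$ are drawn independently and uniformly from $\mathcal C$.*

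The second is the design of [1] with $\delta=1$, together with some individually recorded coordinates.

**Definition 2** (Pooling with references)**.** *Let $1\le L<m$ and $q=m-L$. Let $H\in\{0,1\}^{q\times p}$ have columns $e_{h(1)},\dots,e_{h(p)}$, with the $h(l)$ independent and uniform on $[q]$. The matrix $A$ consists of $H$ and $L$ further rows, each recording one independent, uniformly chosen coordinate, called a reference.*

### C. Main Results

Let $\widehat\Sigma_Y=\frac1n\sum_sY_sY_s^T$ and $M_0=A\Sigma_0A^T$. For the codebook sketch, let $\mathcal U$ be the set of unit vectors $(a-a')/\|a-a'\|$ with $a\ne a'$ in $\mathcal C$. With the convention $0/0=0$, we reject $H_0$ when
$$T=\max_{u,v\in\mathcal U}\frac{|u^T(\widehat\Sigma_Y-M_0)v|}{\sqrt{(u^TM_0u)(v^TM_0v)}}\;>\;\eta=4\sqrt{\frac{\log(128N^4/\beta)}n}.\tag{2}$$

**Theorem 1.** *Let $0<\beta\le1/4$ and $1\le m\le p/2$. Then*
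$$c\,\beta^{-2/m}\,\frac{k^2\log(m/\beta)}{\gamma^2}\;\le\; n^*(\beta)\;\le\; C\,\beta^{-C/m}\,\frac{k^2\log(m/\beta)}{\gamma^2}.$$
*The test (2) achieves the upper bound. For $p/2<m\le p$, the same bounds hold with the factor $\beta^{-2/m}$ omitted. In particular,*
$$n^*(\beta)\asymp\Big(\frac pm\Big)^2\frac{\log(m/\beta)}{\gamma^2}\qquad\text{whenever }\log(1/\beta)\le m\le p .$$

**Theorem 2.** *Let $m\to\infty$ and $k\to\infty$, with $\gamma\in(0,1/2]$ varying arbitrarily. Put $n_0=4k^2\gamma^{-2}\log m$. If $n/n_0\to\theta\in[0,\infty)$, then*
$$R^*\to\max(1-\theta,0).$$
*Hence $n^*(\beta)=(1-\beta+o(1))\,n_0$ for each fixed $\beta\in(0,1)$. The limit is achieved by the design of Definition 2, applied to a random subset of the coordinates when $\theta\le1$.*

The same binary design also has a finite-sample guarantee.

**Theorem 3.** *Let $m\ge4$, $k\ge\log m$ and $L=\lfloor m/2\rfloor$. With the design of Definition 2, the maximum-entry test of Section V has risk at most $Cm^{-1/4}$ whenever $n\ge Ck^2\gamma^{-2}\log m$.*

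**Remark 1** (Compression-statistics tradeoff). In the range (1), Theorem 3 keeps a sparse binary sketch and error $O(p^{-c})$, and needs only $n\asymp k^2\log p/\Gamma_{\max}^2$. Near $m=\sqrt p$, the sample size falls from $\tilde O(p^2)$ to $O(p\log p)$. By Theorem 1, at constant error even $m=1$ is possible, with $n\asymp p^2/\gamma^2$.

**Remark 2** (Two-sample testing). The upper bound of Theorem 1 persists when $\Sigma_0$ is unknown and a second sample from $\mathcal N(0,\Sigma_0)$ is sketched with the same $A$. We verify this in Section III-D.

**Remark 3** (Sparsity of $\Gamma$). Apart from the factor $\beta^{-2/m}$, all our lower bounds use $\Sigma_0=I$ and change one diagonal entry or one symmetric pair. They therefore hold within the class of [1] for every $d\ge1$.

**Remark 4** (Other sketching matrices). It was asked in [1] whether other matrices perform better. By Theorem 2, no linear sketch improves on sparse binary pooling, even in the constant. When $e^{-m}\le\beta\le m^{-c}$, Proposition 3(a) shows that choosing a new sketch adaptively for each sample gains at most a constant factor.

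**Remark 5** (What remains open). We do not determine the exponent in $\beta^{-\Theta(1/m)}$, which matters only when $m\ll\log(1/\beta)$, or the leading constant for bounded $k$ or $m$. The test (2) runs in time polynomial in $n,p,1/\beta$, but the exponent is large.

## III. Proof of Theorem 1

Parts A and B analyze the test (2), part C gives the lower bounds, and part D assembles the theorem. Standard inequalities are collected in Appendix A.

### A. Analysis under $H_0$

**Proposition 1.** *Suppose $\eta\le1/2$. Fix $\mathcal C$, $A$ and any $\Sigma$, and let $M_1=A\Sigma A^T$. With probability at least $1-\beta/4$,*
$$|u^T(\widehat\Sigma_Y-M_1)v|\le\eta\sqrt{(u^TM_1u)(v^TM_1v)}\quad\text{for all }u,v\in\mathcal U .$$
*In particular, the type I error is at most $\beta/4$.*

*Proof:* Apply Lemma 7 with $t=\log(128N^4/\beta)\le n$ to each of the at most $16N^4$ pairs. ∎

### B. Analysis under $H_1$

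Let $\mathcal C'\subset\mathbb R^m$ be a finite set partitioned into $J$ cells. Draw $a$ uniformly from $\mathcal C'$, and then draw $a',a''$ independently and uniformly from the cell of $a$. Let $(b,b')$ be an independent copy of $(a,a')$. Any two of $a,a',a''$ coincide with probability $J/|\mathcal C'|$.

**Lemma 1.** *A subset of $\mathcal C'\times\mathcal C'$ of density $\pi$ contains all of $(a,b),(a',b),(a,b'),(a',b')$ with probability at least $\pi^4$. A subset of $\mathcal C'$ of density $\pi$ contains all of $a,a',a''$ with probability at least $\pi^3\ge\pi^4$.*

*Proof:* Given their cells, the points are independent and uniform. If $f$ is the indicator of the first set, then conditionally on the cells,
$$\mathbb E_{b,b'}\big(\mathbb E_af(a,b)f(a,b')\big)^2\ge\big(\mathbb E_a(\mathbb E_bf(a,b))^2\big)^2\ge(\mathbb Ef)^4 .$$
For the second set, the conditional probability is the cube of the conditional density. In both cases, average over the cells using Jensen's inequality. ∎

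Fix $i,j$ and all columns of $A$ other than the $i$-th and $j$-th. Regard $D=A\Gamma A^T$ as a function of the free columns. If $i\ne j$, then with $x=a-a'$ and $y=b-b'$,
$$D(a,b)-D(a',b)-D(a,b')+D(a',b')=\Gamma_{ij}(xy^T+yx^T).\tag{3}$$
If $i=j$, then for a fixed matrix $D_0$ and a fixed vector $w$,
$$D(a)=D_0+aw^T+wa^T+\Gamma_{ii}aa^T.\tag{4}$$

The next lemma takes the place of the sparsity assumption. Let $\mathcal U'$ be the set of normalized differences of distinct points in a common cell, and put $\|E\|_*=\max_{u,v\in\mathcal U'}|u^TEv|$.

**Lemma 2.** *Suppose distinct points of $\mathcal C'$ are at distance at least $d_0$, and the free columns are independent and uniform on $\mathcal C'$. For every symmetric $\Gamma$,*
$$\mathbb P\big[\|D\|_*<d_0^2|\Gamma_{ij}|/12\big]\le(3J/|\mathcal C'|)^{1/4}.$$

*Proof:* Let $\tau=d_0^2|\Gamma_{ij}|/12$. Call a value of the free columns bad if $\|D\|_*<\tau$, and let $\pi$ be the density of bad values. Write $\hat x=x/\|x\|$.

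Suppose $i\neq j$. If $x,y\ne0$, then $\hat x^T(xy^T+yx^T)\hat y\ge\|x\|\|y\|\ge d_0^2$. By (3), the four pairs cannot then all be bad. Lemma 1 gives $\pi^4\le2J/|\mathcal C'|$.

Suppose $i=j$, and that $a,a',a''$ are distinct and bad. By (4),
$$E=D(a)-D(a')=xz'^T+z'x^T,\qquad z'=w+\Gamma_{ii}(a+a')/2 .$$
For $v\in\mathcal U'$ we have
$$\|x\|\langle z',v\rangle=\hat x^TEv-\tfrac12(\hat x^TE\hat x)\langle\hat x,v\rangle .$$
Since $\|E\|_*<2\tau$, this gives $|\langle z',v\rangle|<3\tau/d_0$. The same bound holds for $z''=w+\Gamma_{ii}(a+a'')/2$. Taking $v$ in the direction of $a'-a''$ yields
$$|\Gamma_{ii}|d_0/2\le|\langle z'-z'',v\rangle|<6\tau/d_0=|\Gamma_{ii}|d_0/2,$$
a contradiction. Lemma 1 gives $\pi^4\le3J/|\mathcal C'|$. ∎

We now choose the cells so that the directions in $\mathcal U'$ have small variance. Put
$$\alpha=\frac\beta{34},\qquad\ell=\lceil\log(1/\alpha)\rceil,\qquad\mu=2m+3\ell,\qquad d_0=\frac{\sqrt m}2\Big(\frac\alpha{4N^2}\Big)^{1/m}.$$

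**Lemma 3.** *With probability at least $1-2\alpha$, distinct points of $\mathcal C$ are at distance at least $d_0$, and the following holds simultaneously for all $m\times m$ matrices $M\succeq0$. There is a set $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge(1-6\alpha)|\mathcal C|$, partitioned into at most $2^{6\ell}$ cells, such that*

- *$\|a\|^2\le\mu$ for all $a\in\mathcal C'$;*
- *$(a-a')^TM(a-a')\le21\operatorname{tr}M$ whenever $a,a'$ share a cell.*

*Proof:* Each difference of two codewords is $\mathcal N(0,2I)$ or $\mathcal N(0,4I)$. By Lemma 6(b) and a union bound, the separation fails with probability at most $\alpha$.

By Lemma 8 and Markov's inequality, for large $C_0$ the following holds with probability at least $1-\alpha$: the empirical measure of every set $\{x:x^TQx>s\}$ is within $\alpha$ of its Gaussian measure. These sets are symmetric. Lemma 6(a) therefore shows that, for every $Q\succeq0$, all but a $2\alpha$ fraction of $\mathcal C$ satisfies
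$$a^TQa\le2\operatorname{tr}Q+3\ell\|Q\|.\tag{5}$$

Let $w_1,\dots,w_r$ be the leading $r=\min(\ell,m)$ eigenvectors of $M$. Let $M_{\rm tail}$ be $M$ with the corresponding eigenvalues set to zero, so that $\|M_{\rm tail}\|\le\operatorname{tr}M/\ell$. Define $\mathcal C'$ by the conditions
$$\|a\|^2\le\mu,\qquad a^TM_{\rm tail}a\le5\operatorname{tr}M,\qquad\sum_{s\le r}\langle a,w_s\rangle^2\le5\ell .$$
Three applications of (5) give the bound on $|\mathcal C'|$.

Partition $\mathcal C'$ according to the integer vector $(\lfloor\langle a,w_s\rangle\rfloor)_{s\le r}$. Its absolute entries sum to at most $\sqrt{5\ell r}+r\le4\ell$, so it takes at most $2^r\binom{4\ell+r}r\le2^{6\ell}$ values. Within a cell, the leading eigenvectors contribute at most $\operatorname{tr}M$ to $(a-a')^TM(a-a')$. The remaining ones contribute at most $20\operatorname{tr}M$. ∎

**Proposition 2.** *Under $H_1$, with probability at least $1-\beta/2$ over the sketch, there is a set $\mathcal U'\subset\mathcal U$ such that*
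$$\|A\Gamma A^T\|_*\ge\frac{\gamma d_0^2}{12},\qquad\max_{u\in\mathcal U'}u^TM_0u\le V:=\frac{64\mu p}{d_0^2}.$$

*Proof:* Choose $i,j$ with $|\Gamma_{ij}|\ge\gamma$. Let $A'$ be $A$ with columns $i,j$ set to zero, and let $M=A'\Sigma_0A'^T$.

Write $A'=GB$, where $G=[g_1,\dots,g_N]$ and the non-zero columns of $B$ are independent, uniformly random signed basis vectors. The variable $\operatorname{tr}(B\Sigma_0B^T)$ has mean at most $p$ and variance at most $2p^2/N$. It therefore exceeds $2p$ with probability at most $2/N\le\alpha$. Given $B$, Lemma 6(a) with $Q=I_m\otimes B\Sigma_0B^T$ gives $\operatorname{tr}M\le\mu\operatorname{tr}(B\Sigma_0B^T)$, except with probability $\alpha$. So $\operatorname{tr}M\le2\mu p$, except with probability $2\alpha$.

Condition on $\mathcal C$ and $A'$, and take $\mathcal C'$ from Lemma 3. The columns $a_i,a_j$ lie in $\mathcal C'$ except with probability $12\alpha$. Given this, Lemma 2 proves the first claim except with probability $(3\cdot2^{6\ell}/N)^{1/4}$, which is at most $\alpha$ for large $C_0$.

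For $u\in\mathcal U'$, the triangle inequality and $d_0\le\sqrt p/2$ give
$$\|\Sigma_0^{1/2}A^Tu\|\le\sqrt{u^TMu}+\|a_i\|+\|a_j\|\le\frac{\sqrt{42\mu p}}{d_0}+2\sqrt\mu\le\sqrt V .$$
The failure probabilities sum to $17\alpha=\beta/2$. ∎

### C. Lower Bounds

Take $\Sigma_0=I$. We may assume that $A$ has orthonormal rows, since $AX$ is a function of the projection of $X$ onto any $m$-dimensional space containing the rows of $A$. Let $P=A^TA$ and $\rho_{ij}=kP_{ij}$. Since $\operatorname{tr}P=\|P\|_F^2=m$, independent uniform indices $i,j$ satisfy
$$\mathbb E\rho_{ii}=1,\qquad\mathbb E\rho_{ij}^2=1/m,\qquad\rho_{ij}^2\le\rho_{ii}\rho_{jj}.\tag{6}$$
For $e=(i,j)$ with $i\ne j$, let $\Sigma_e=I+\gamma(e_ie_j^T+e_je_i^T)$, and let $\mathbb P_e$ be the resulting law of the observations. The sketched covariance is $I+\Delta_e$, where
$$\Delta_e=\gamma(a_ia_j^T+a_ja_i^T),\qquad\|\Delta_e\|_F^2=2\gamma^2k^{-2}(\rho_{ii}\rho_{jj}+\rho_{ij}^2).\tag{7}$$

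**Proposition 3.** *For $\Sigma_0=I$, the risk of every procedure is at least each of the following.*

*(a) $\frac12\exp(-8n\gamma^2/k^2)$. This holds even if each sample is sketched by its own matrix, chosen using the earlier observations.*

*(b) $\frac12-\frac14\big((e^{4n\gamma^2/k^2}-1)/m\big)^{1/2}$.*

*(c) $\frac1{12}(\varepsilon/25)^m\exp(-2^{12}n\gamma^2\varepsilon^4/k^2)$, provided $m\le p/2$ and $0<\varepsilon\le1/8$.*

*Proof:* (a) By (6) and (7), the average of $\|\Delta_e\|_F^2$ over $i\ne j$ is at most $8\gamma^2/k^2$ for every $A$. By Lemma 9 and the chain rule under $\mathbb P_0$, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$ is at most $8n\gamma^2/k^2$. Apply the testing bound of Lemma 9 to an $e$ whose divergence is at most the average.

(b) Fix $A$. The set $I_0=\{i:\rho_{ii}\le2\}$ has at least $p/2$ elements. Let $\Lambda$ be the average over $i\in I_0$ of the likelihood ratios of the alternatives $I+\gamma e_ie_i^T$. For independent uniform $i,j\in I_0$, the variable $\rho_{ij}^2$ lies in $[0,4]$ and has mean at most $4/m$. Lemma 9 and convexity give
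$$\mathbb E_0\Lambda^2=\mathbb E\big(1-\gamma^2\rho_{ij}^2/k^2\big)^{-n/2}\le\mathbb E e^{n\gamma^2\rho_{ij}^2/k^2}\le1+\frac{e^{4n\gamma^2/k^2}-1}m .$$
The type I error plus the type II error averaged over all $i\in[p]$ is at least $\frac12(1-\frac12\mathbb E_0|\Lambda-1|)$. Apply Cauchy–Schwarz and average over $A$.

(c) Let $v=e_i+g/\sqrt p$, with $i$ uniform and $g\sim\mathcal N(0,I_p)$. The matrix $\Sigma=I+64\gamma vv^T$ satisfies $H_1$ whenever $v_i\ge1/8$.

Fix $A$. With probability at least $1/3$ we have $\rho_{ii}\le3/2$, and then $P_{ii}\le3/4$ and $\|\sqrt p\,a_i\|^2\le2m$. Given such an $i$, Lemma 6(b) shows that $\|Av\|\le\varepsilon/\sqrt k$ with probability at least $(\varepsilon/25)^m$. Independently, $[(I-P)g]_i\ge0$ with probability at least $1/2$. On these events,
$$v_i=[Pv]_i+1-P_{ii}+[(I-P)g]_i/\sqrt p\ge1/8,\qquad\|A(\Sigma-I)A^T\|_F\le64\gamma\varepsilon^2/k .$$
Apply Lemma 9 conditionally on $(A,v)$ on these events, and average. ∎

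### D. Combining Propositions 1–3

Since $m^{1/m}\le2$ and $\mu/m\le3e^{\ell/m}$, we have $d_0^2/V\ge c\beta^{C/m}/k$. The sample size in the upper bound of Theorem 1 therefore ensures that
$$\eta<\frac{\gamma d_0^2}{192\,V}\le\frac12 .$$
Under $H_1$, suppose the events of Propositions 1 and 2 hold, and let $\Delta=\|A\Gamma A^T\|_*>16\eta V$. Every $u\in\mathcal U'$ has $u^TM_1u\le V+\Delta$. At the pair attaining $\Delta$, the numerator in (2) is at least $\Delta-\eta(V+\Delta)>\eta V$, and the denominator is at most $V$. So the test rejects, and its risk is at most $\beta/4+\beta/4+\beta/2=\beta$.

For Remark 2, replace $M_0$ in (2) by the second sample covariance and use the threshold $4\eta$. Apply Proposition 1 to both samples. Under $H_0$, it gives $T\le2\eta/(1-\eta)\le4\eta$. Under $H_1$, the numerator above is at least $\Delta-\eta(2V+\Delta)>6\eta V$, and the denominator is at most $3V/2$. The risk is at most $3\beta/2$, and we rescale $\beta$.

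For the lower bound, suppose $R^*\le\beta\le1/4$. Parts (a) and (b) of Proposition 3 give
$$n\ge\frac{k^2}{\gamma^2}\max\Big(\frac18\log\frac1{2\beta},\ \frac14\log(1+m)\Big)\ge c\,\frac{k^2\log(m/\beta)}{\gamma^2}.$$
Now let $m\le p/2$ and $\varepsilon=25(12\sqrt\beta)^{1/m}$. If $\varepsilon>1/8$, then $\beta^{-2/m}\le C$ and we are done. Otherwise $\beta\le e^{-m}$, so $\log(m/\beta)\le2\log(1/\beta)$. Part (c) then gives
$$n\ge\frac{k^2\log(1/\beta)}{2^{13}\gamma^2\varepsilon^4}\ge c\,\beta^{-2/m}\frac{k^2\log(m/\beta)}{\gamma^2}.\qquad∎$$

## IV. Proof of Theorem 2

All $o(1)$ terms in this section are uniform over $\Sigma_0$ and $\Sigma$.

### A. The Pooled Residuals

The design of Definition 2 reveals the references. It also reveals $\mathbf 1^TX$, which is the sum of the pools. Let $F=KX$ be the best linear predictor of $X$ from these $L+1$ quantities under $\Sigma_0$, using a pseudo-inverse if necessary. The matrix $K$ does not depend on $h$. Put
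$$Z=X-F,\qquad W=HZ=HX-HF,\qquad S=\mathrm{Cov}_{\Sigma_0}(Z),\qquad M=HSH^T .$$
Both $F$ and $W$ are computable from $Y$. We have $S\mathbf 1=0$, and under $H_0$ each $F_l$ and $Z_l$ has variance at most one.

Let $\bar H=H-\mathbf 1\mathbf 1^T/q$, so that $M=\bar HS\bar H^T$. For fixed $i,j$, define $M'$ by the same formula with columns $i,j$ of $\bar H$ set to zero. Then $M'$ does not depend on $h(i),h(j)$, and the triangle inequality gives
$$\sqrt{M_{rr}}\le\sqrt{M'_{rr}}+2.\tag{8}$$

**Lemma 4.** *We have $\mathbb E\|M\|_F^2\le4p^2/q+4p^2/L$. Moreover $M'_{rr}=U_r+U_r'$, where $\mathbb E(U_r')^2\le2p^2/(Lq^2)$ and, given the references, $U_r$ is a sum of independent $[0,1]$-valued variables with total mean at most $p/q$.*

*Proof:* Let $S_t$ be the null covariance of $X$ given $\mathbf 1^TX$ and the first $t$ references. Then $S_0\succeq\dots\succeq S_L=S$, and all diagonal entries are at most one.

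Conditioning next on $X_l$ lowers $\operatorname{tr}S_t$ by $\|S_te_l\|^2/[S_t]_{ll}\ge\|S_te_l\|^2$, where $0/0=0$. The average decrease over $l$ is thus at least $\|S_t\|_F^2/p$. The total decrease is at most $p$, and $\|S_t\|_F\ge\|S\|_F$. Hence $\mathbb E\|S\|_F^2\le p^2/L$.

The columns $\bar h_l$ of $\bar H$ are independent and centered. They satisfy $\|\bar h_l\|\le1$ and $\mathbb E\langle\bar h_l,\bar h_{l'}\rangle^2\le1/q$ for $l\ne l'$. Write
$$M=\sum_lS_{ll}\bar h_l\bar h_l^T+\sum_{l\ne l'}S_{ll'}\bar h_l\bar h_{l'}^T .$$
Given $S$, the first sum has mean squared Frobenius norm at most $p+p^2/q$. In the second sum, terms with different unordered index pairs are orthogonal, so its mean squared norm is at most $2\|S\|_F^2$. This proves the first claim. The same splitting of $M'_{rr}$, with $\mathbb E\bar H_{rl}^2\le1/q$, proves the second. ∎

Given a set of pools $\mathcal G\subset[q]$, we use three statistics.

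- $T_1$ is the largest absolute deviation of a sample covariance from its null value, over the pairs $(W_r,W_s)$ with $r,s\in\mathcal G$.
- $T_2$ is the same maximum over the pairs $(F_l,F_{l'})$ and $(F_l,W_r)$ with $l,l'\in[p]$ and $r\in\mathcal G$.
- $T_3=\langle\widehat M^{(1)}-M,\widehat M^{(2)}-M\rangle$, where $\widehat M^{(1)},\widehat M^{(2)}$ are the sample covariances of $W$ on two disjoint sets of $n'=\lfloor n/2\rfloor$ samples.

Let $\bar T_1,\bar T_2$ be the values of $T_1,T_2$ when true covariances replace sample covariances.

In parts B and C, assume $\theta>1$ and fix $\varepsilon>0$ with $(1+\varepsilon)^2<(1-5\varepsilon)\sqrt\theta$. Set
$$L=\Big\lceil\frac m{(\log m)^{1/4}}\Big\rceil,\qquad\mathcal G=\{r:M_{rr}\le(1+\varepsilon)k\},\qquad\omega=\frac{m\gamma^2}{\sqrt{\log m}}.$$
The test rejects when
$$T_1>(1-5\varepsilon)\gamma\quad\text{or}\quad T_2>\varepsilon\gamma/4\quad\text{or}\quad T_3>\omega.\tag{9}$$
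By Lemma 4 and Markov's inequality, with probability $1-o(1)$,
$$\|M\|_F^2\le mk^2(\log m)^{1/3}=o(n\omega).\tag{10}$$

Fix a sketch satisfying (10). Let $M_1=M+D$ be the true covariance of $W$, and let $E_s=\widehat M^{(s)}-M_1$. Then
$$T_3=\|D\|_F^2+\langle E_1+E_2,D\rangle+\langle E_1,E_2\rangle .$$
With $\nu=\|M_1\|_F^2/n'$, the Gaussian fourth moment formula gives
$$\mathbb E\langle E_s,D\rangle^2=\frac{2\operatorname{tr}(M_1DM_1D)}{n'}\le2\nu\|D\|_F^2,\qquad\mathbb E\langle E_1,E_2\rangle^2=\frac{2(\operatorname{tr}M_1^2)^2+2\operatorname{tr}M_1^4}{n'^2}\le4\nu^2 .$$
By (10), $\nu=o(\omega+\|D\|_F^2)$. So under either hypothesis,
$$T_3=\|D\|_F^2+o_P(\omega+\|D\|_F^2).\tag{11}$$

### B. Analysis under $H_0$

**Proposition 4.** *The type I error of (9) tends to zero.*

*Proof:* Fix a sketch satisfying (10). Equation (11) with $D=0$ handles $T_3$.

For $T_2$, apply Lemma 7 with $t=3\log p$ to at most $2p^2$ pairs. Since $\log p=\log m+\log k=o(k\log m)$, we get $T_2\le4\sqrt{6k\log p/n}=o(\gamma)$ with probability $1-o(1)$.

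For $T_1$, we split the pairs into two groups. By (10), at most $\varepsilon^{-2}m(\log m)^{1/3}$ pairs have $|M_{rs}|>\varepsilon k$. For these, apply Lemma 7 with
$$t=(1+\varepsilon)\log m,\qquad M_{rr}M_{ss}+M_{rs}^2\le2(1+\varepsilon)^2k^2 .$$
For the other pairs, of which there are at most $m^2$, apply it with
$$t=2(1+\varepsilon)\log m,\qquad M_{rr}M_{ss}+M_{rs}^2\le(1+\varepsilon)^3k^2 .$$
In both groups, the linear term of Lemma 7 is $O(k\log m/n)=o(\gamma)$. With probability $1-o(1)$, therefore,
$$T_1\le(1+\varepsilon)^2\gamma\sqrt{n_0/n}+o(\gamma)<(1-5\varepsilon)\gamma.\qquad∎$$

### C. Analysis under $H_1$

Lemma 2 loses a constant factor. Part (b) of the next lemma avoids this loss: either an entry survives pooling almost unchanged, or the pooled matrix has a large Frobenius norm.

**Lemma 5.** *(a) Let $x\in\mathbb R^p$, and let $\mathcal G'\subset[q]$ not depend on $h(j)$. Then*
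$$\mathbb P\Big[h(j)\in\mathcal G',\ \max_{r\in\mathcal G'}|[Hx]_r|<|x_j|/2\Big]\le1/q .$$
*(b) Let $\Delta$ be symmetric, $D=H\Delta H^T$, and $\tau,w>0$. For all $i,j$,*
$$\mathbb P\big[|D_{h(i)h(j)}-\Delta_{ij}|>\tau,\ \|D\|_F^2\le w\big]\le\Big(\frac6q+\frac{75w}{q\tau^2}\Big)^{1/4}.$$

*Proof:* (a) Fix the other columns. Moving $j$ from pool $r$ to another pool changes $[Hx]_r$ by $|x_j|$. So at most one value of $h(j)$ produces the event.

(b) Fix the columns other than $i,j$. Call a value of the free columns bad if it produces the event, and let $\pi$ be the density of bad values. Superscripts will indicate the pools assigned to the free columns. For distinct indices, (3) and (4) give
$$D^{r,s}_{rs}-\Delta_{ij}=D^{r',s}_{rs}+D^{r,s'}_{rs}-D^{r',s'}_{rs}\qquad(i\ne j),$$
$$D^{r}_{rr}-\Delta_{ii}=D^{r'}_{rr}+2D^{r'}_{rr'}-2D^{r''}_{rr'}\qquad(i=j).$$
Draw the indices independently and uniformly. By Lemma 1 with a single cell, all the configurations involved are bad with probability at least $\pi^4$. The indices fail to be distinct with probability at most $6/q$.

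If the indices are distinct and all configurations are bad, then one of the three entries on the right exceeds $\tau/5$ in absolute value. For each of these entries, one subscript is uniform and independent of the matrix. A bad matrix has at most $25w/\tau^2$ entries that large. Hence $\pi^4\le6/q+75w/(q\tau^2)$. ∎

**Proposition 5.** *The type II error of (9) tends to zero.*

*Proof:* We first show that, with probability $1-o(1)$ over the sketch,
$$\bar T_1\ge(1-4\varepsilon)\gamma\quad\text{or}\quad\bar T_2\ge\varepsilon\gamma/2\quad\text{or}\quad\|D\|_F^2>2\omega.\tag{12}$$
Choose $i,j$ with $|\Gamma_{ij}|\ge\gamma$, and let $\mathcal G'=\{r:M'_{rr}\le(1+\varepsilon/2)k\}$. By (8), eventually $\mathcal G'\subset\mathcal G$. Since $p/q=(1+o(1))k$ and $k,L\to\infty$, Lemma 4 and Chebyshev's inequality give $\mathbb P[r\notin\mathcal G']=o(1)$. The set $\mathcal G'$ does not depend on $h(i),h(j)$, so it contains both with probability $1-o(1)$.

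Condition on the references, and put
$$\Gamma^{FF}=K\Gamma K^T,\qquad\Gamma^{FZ}=K\Gamma(I-K)^T,\qquad\Gamma^{ZZ}=(I-K)\Gamma(I-K)^T.$$
Then $D=H\Gamma^{ZZ}H^T$ and
$$\Gamma_{ij}=\Gamma^{FF}_{ij}+\Gamma^{FZ}_{ij}+\Gamma^{FZ}_{ji}+\Gamma^{ZZ}_{ij}.\tag{13}$$
There are three cases.

- If $|\Gamma^{FF}_{ij}|\ge\varepsilon\gamma$, then $\bar T_2\ge\varepsilon\gamma$.
- If $|\Gamma^{FZ}_{ij}|\ge\varepsilon\gamma$, apply Lemma 5(a) to the $i$-th row of $\Gamma^{FZ}$. Outside an event of probability $1/q$, $h(j)\in\mathcal G'$ implies $\bar T_2\ge\varepsilon\gamma/2$. The entry $\Gamma^{FZ}_{ji}$ is treated symmetrically.
- Otherwise $|\Gamma^{ZZ}_{ij}|\ge(1-3\varepsilon)\gamma$. Apply Lemma 5(b) with $\tau=\varepsilon\gamma$ and $w=2\omega$, for which $w/(q\tau^2)\to0$. With probability $1-o(1)$, either $\|D\|_F^2>2\omega$ or $|D_{h(i)h(j)}|\ge(1-4\varepsilon)\gamma$.

This proves (12). Now fix a sketch satisfying (10) and (12).

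Suppose some $F_l$ has true variance above $2$, or some $W_r$ with $r\in\mathcal G$ has true variance above $3k$. Its sample variance is $1+o_P(1)$ times the true one, so $T_2$ or $T_1$ triggers rejection with probability $1-o(1)$.

Otherwise, each sample covariance in $T_1$ and $T_2$ has standard deviation $O(k/\sqrt n)=o(\gamma)$. Apply Chebyshev's inequality to the single pair attaining $\bar T_1$ or $\bar T_2$, and apply (11) to $T_3$. Each alternative in (12) then leads to rejection with probability $1-o(1)$. ∎

### D. The Sharp Lower Bound

**Proposition 6.** *If $\theta<1$, then $\liminf R^*\ge1-\theta$.*

*Proof:* We use the notation of Section III-C and fix $A$. All estimates are uniform in $A$. Fix $0<\varepsilon<1-\theta$ and let $B=\min(\sqrt k,\log m)$. Let $\mathcal E$ be the set of pairs $(i,j)$ with $i\ne j$ such that
$$\rho_{ii},\rho_{jj}\le B,\qquad(n/n_0)(\rho_{ii}\rho_{jj}+\rho_{ij}^2)\le1-\varepsilon .$$
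By (6) and Markov's inequality,
$$f:=|\mathcal E|/p^2\ge1-\theta/(1-\varepsilon)-o(1),$$
which is bounded away from zero. For $e\in\mathcal E$, (7) gives $\|\Delta_e\|\le B/k\to0$ and $n\|\Delta_e\|_F^2\le8(1-\varepsilon)\log m$.

*Truncation.* Let $\Lambda_e$ be the likelihood ratio of $\mathbb P_e$ to $\mathbb P_0$. Under $\mathbb P_e$, $\log\Lambda_e$ is a sum of independent terms $\frac12(\lambda g^2-\log(1+\lambda))$ with $g$ standard normal. There is one term for each sample and each eigenvalue $\lambda$ of $\Delta_e$. The sum has mean
$$(1+o(1))\,n\|\Delta_e\|_F^2/4\le(2-2\varepsilon+o(1))\log m$$
and variance $n\|\Delta_e\|_F^2/2=O(\log m)$. Therefore $\tilde\Lambda_e=\Lambda_e\mathbb 1\{\Lambda_e\le m^{2-\varepsilon}\}$ satisfies $\mathbb E_0\tilde\Lambda_e=1-o(1)$.

*Second moment.* For $e=(i,j)$ and $e'=(i',j')$ in $\mathcal E$, reduction to a $2\times2$ determinant gives
$$\det(I-\Delta_e\Delta_{e'})=1-\frac{2\gamma^2}{k^2}(\rho_{ii'}\rho_{jj'}+\rho_{ij'}\rho_{ji'})+\frac{\gamma^4}{k^4}(\rho_{ii'}\rho_{jj'}-\rho_{ij'}\rho_{ji'})^2 .$$
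Call $e,e'$ *close* if $|\rho_{ii'}\rho_{jj'}|$ or $|\rho_{ij'}\rho_{ji'}|$ exceeds $(\log m)^{-2}$. If they are not close, Lemma 9 gives
$$\mathbb E_0\tilde\Lambda_e\tilde\Lambda_{e'}\le\Big(1-\frac{4\gamma^2}{k^2\log^2m}\Big)^{-n/2}=1+o(1).$$
If they are close, we use $\mathbb E_0\tilde\Lambda_e\tilde\Lambda_{e'}\le m^{2-\varepsilon}$.

Each $|\rho|$ above is at most $\log m$. Closeness therefore forces both factors of one product to exceed $(\log m)^{-3}$ in absolute value. For four independent uniform indices, (6) bounds the probability of this by $2(\log^6m/m)^2$. Hence the average $\tilde\Lambda$ of $\tilde\Lambda_e$ over $\mathcal E$ satisfies
$$\mathbb E_0\tilde\Lambda^2\le1+o(1)+2f^{-2}m^{-\varepsilon}\log^{12}m=1+o(1).$$

Together with $\mathbb E_0\tilde\Lambda\to1$, this gives $\mathbb E_0|\tilde\Lambda-1|\to0$. The untruncated average $\Lambda\ge\tilde\Lambda$ has mean one, so $\mathbb E_0|\Lambda-1|\to0$ as well.

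By Lemma 9, the type I error plus the type II error averaged over $\mathcal E$ is at least $1-o(1)$. With the average taken over all pairs $i\ne j$, the sum is at least $f-o(1)$. Average over $A$ and let $\varepsilon\downarrow0$. ∎

### E. Combining Propositions 4–6

Propositions 4 and 5 give $R^*\to0$ when $\theta>1$.

For $0<\theta\le1$, fix $0<\kappa<\sqrt\theta$ and apply the same procedure to a uniformly random set of $\lceil\kappa p\rceil$ coordinates. In the smaller problem, the ratio $n/n_0$ tends to $\theta/\kappa^2>1$. The indices of a fixed large entry of $\Gamma$ are retained with probability at least $\kappa^2-o(1)$. Thus $\limsup R^*\le1-\kappa^2$, and we let $\kappa\uparrow\sqrt\theta$. For $\theta=0$, the bound $R^*\le1$ is trivial.

Proposition 6 supplies the matching lower bound. The formula for $n^*(\beta)$ follows because $R^*$ is non-increasing in $n$. ∎

## V. Proof of Theorem 3

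We use the statistics of Section IV-A with $L=\lfloor m/2\rfloor$ and $\mathcal G=\{r:M_{rr}\le20k\}$. The test rejects when $\max(T_1,T_2)>\gamma/100$. Let $\Delta=\max(\bar T_1,\bar T_2)$, which is zero under $H_0$.

Under $H_1$, choose $i,j$ with $|\Gamma_{ij}|\ge\gamma$, and let $\mathcal G'=\{r:M'_{rr}\le6k\}$. By (8), $\mathcal G'\subset\mathcal G$. Since $p/q\le2k$ and $k\ge\log m$, Lemma 4 and the Chernoff and Chebyshev inequalities give
$$\mathbb P[r\notin\mathcal G']\le\mathbb P[U_r>5k]+\mathbb P[U_r'>k]\le e^{-k}+8/L\le C/m .$$
So with probability $1-O(1/m)$, we have $|\mathcal G'|\ge q/2$ and $h(i),h(j)\in\mathcal G'$.

Given the references, one term in (13) has absolute value at least $\gamma/4$. If it is the first, then $\Delta\ge\gamma/4$. If it is the second or third, Lemma 5(a) gives $\Delta\ge\gamma/8$, outside a further event of probability $1/q$.

If it is the last, apply Lemma 2 to $D=H\Gamma^{ZZ}H^T$ with the single cell $\{e_r:r\in\mathcal G'\}$ and $d_0^2=2$. Outside a further event of probability $(6/q)^{1/4}$, we get $2\bar T_1\ge\|D\|_*\ge\gamma/24$. In all cases, $\Delta\ge\gamma/48$ with probability $1-O(m^{-1/4})$.

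Under either hypothesis, each $F_l$ has true variance at most $1+\Delta$, and each $W_r$ with $r\in\mathcal G$ has true variance at most $20k+\Delta$. Apply Lemma 7 with $t=3\log m$ to the pairs in $T_1$, and with $t=3\log p\le3k\log m$ to the pairs in $T_2$. For large $C$, with probability $1-O(1/m)$,
$$|\max(T_1,T_2)-\Delta|\le(1+\Delta)\gamma/200 .$$
On this event, the test accepts if $\Delta=0$ and rejects if $\Delta\ge\gamma/48$. ∎

## Appendix A: Auxiliary Results

**Lemma 6** (Gaussian vectors)**.** *Let $g\sim\mathcal N(0,I_m)$.*

*(a) For $Q\succeq0$ and $t>0$, $\ \mathbb P[g^TQg>2\operatorname{tr}Q+3t\|Q\|]\le e^{-t}$.*

*(b) For $0<\varepsilon\le1$, $\ \mathbb P[\|g\|\le\varepsilon\sqrt m]\le(2\varepsilon)^m$. If $\|z\|^2\le2m$, then $\mathbb P[\|g+z\|\le\varepsilon\sqrt m]\ge(\varepsilon/25)^m$.*

Part (a) follows from [12, Lemma 1] and $2\|Q\|_F\sqrt t\le\operatorname{tr}Q+t\|Q\|$. The upper bound in (b) follows from the Chernoff bound $(\varepsilon^2e^{1-\varepsilon^2})^{m/2}$. For the lower bound, the ball contains a cube of side $2\varepsilon$, on which the density is at least $(2\pi)^{-m/2}e^{-(1+\sqrt2)^2m/2}$.

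**Lemma 7** (Sample covariance)**.** *Let $(U,V)$ be centered and jointly Gaussian, with variances $v_1,v_2$ and covariance $\sigma$. Let $\hat\sigma$ be the average of $n$ independent copies of $UV$. With probability at least $1-2e^{-t}$,*
$$|\hat\sigma-\sigma|\le\sqrt{2(v_1v_2+\sigma^2)t/n}+2\sqrt{v_1v_2}\;t/n .$$
*For $t\le n$, the right side is at most $4\sqrt{v_1v_2t/n}$.*

Indeed, $UV$ has the law of $\lambda_+g_1^2+\lambda_-g_2^2$, where $\lambda_\pm=(\sigma\pm\sqrt{v_1v_2})/2$ and $g_1,g_2$ are independent standard normals. Apply the Chernoff bound with $\log\mathbb Ee^{x(g_1^2-1)}\le x^2/(1-2|x|)$ for $|x|<1/2$.

**Lemma 8** (Uniform law of large numbers [13, Theorem 8.3.23])**.** *Let $\mathbb P_N$ be the empirical measure of $N$ i.i.d. points with law $\mathbb P$. For a class of sets of VC dimension $v\ge1$, $\ \mathbb E\sup_B|\mathbb P_N(B)-\mathbb P(B)|\le C\sqrt{v/N}$.*

The sets $\{x\in\mathbb R^m:x^TQx>s\}$ are positivity sets of a linear space of functions of dimension at most $m^2+1$. Their VC dimension is therefore at most $m^2+1$.

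**Lemma 9** (Testing bounds)**.** *For any test between $\mathbb P_0$ and $\mathbb P_1$ with likelihood ratio $\Lambda$, the sum of the two error probabilities is at least*
$$\max\Big(1-\tfrac12\mathbb E_0|\Lambda-1|,\ \tfrac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}\Big).$$
*Let $\mathbb P_\Delta=\mathcal N(0,I+\Delta)^{\otimes n}$ and $\Lambda_\Delta=d\mathbb P_\Delta/d\mathbb P_0$. If $\Delta\succeq-I/2$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)\le n\|\Delta\|_F^2$. If $\|\Delta\|,\|\Delta'\|\le1/2$, then $\mathbb E_0\Lambda_\Delta\Lambda_{\Delta'}=\det(I-\Delta\Delta')^{-n/2}$.*

The first statement is in [14, Section 2.4]. For the second, each eigenvalue $\lambda$ of $\Delta$ contributes $\frac n2\big(\log(1+\lambda)-\frac\lambda{1+\lambda}\big)\le n\lambda^2$. The third is a Gaussian integral.
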